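\documentclass[12pt]{article}
\usepackage{amsmath, amssymb}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\K}{{\cal K}}

\title{An exact formula for the capital process of\\
a Bayesian Skeptic and a short proof of\\
its rate in the strong law of large numbers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kumon, Takemura and Takeuchi (2008) determined the paths of the
biased-coin game on which a Bayesian Skeptic with a beta prior becomes
infinitely rich. We give a short proof of their theorem which uses neither
Stirling's formula nor Laplace's approximation. One substitution in the
Gaussian integral expresses the capital exactly, in terms of the Kullback
divergence and the posterior mean of a bounded function. The theorem then
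follows because the posterior variance tends to zero. The same formula
gives their expansion of the log capital, with its constant and with an
explicit error bound on every path. We also deduce their one-sided theorem
in a few lines.
\end{abstract}

\noindent
{\it Keywords and phrases:} \
beta prior,
game-theoretic probability,
Gaussian integral,
Kullback divergence,
signed root,
strong law of large numbers.

\section{Introduction}
\label{sec:intro}

The strong law of large numbers (SLLN) for coin tossing is the starting
point of the game-theoretic probability of Shafer and Vovk (2001). There it
is proved by exhibiting a strategy which makes Skeptic rich whenever
Reality violates the law. Kumon, Takemura and Takeuchi (2008), cited below
as KTT, analyzed the Bayesian strategy for a beta prior. Their main theorem
(Theorem 4.2 of KTT) gives necessary and sufficient conditions for its
capital to be unbounded and to tend to infinity. In particular the strategy
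weakly forces SLLN at the rate $\sqrt{\rho(1-\rho)\log n/n}$, where $\rho$
is the price of heads, and the factor $\sqrt{\rho(1-\rho)}$ is exact.

Lower bounds for related capital processes have short proofs. See Kumon and
Takemura (2008) for a strategy based on past averages, and Sato, Miyabe and
Takemura (2018) for general priors. For the uniform prior and bounded
moves, Agrawal and Ramdas (2026) bound the log capital from both sides,
with a gap of order $\log n$. The theorem of KTT requires the log capital
to within an additive constant. The arguments of this precision known to us
are of two kinds. The first, used by KTT and familiar in universal coding
since Krichevsky and Trofimov (1981), writes the capital with gamma
functions and applies Stirling's formula, or repeats its proof. The second
is Laplace's method, as in Clarke and Barron (1990), which expands the
likelihood near its maximum and bounds the tails separately.

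In this paper we replace the asymptotic evaluation by an identity. Our
proof of the main theorem needs only the Gaussian integral, the mean value
theorem, and the mean and variance of a beta distribution. It involves no
gamma function, no summation of errors over the rounds and no tail
estimate, and paths with very few heads or tails need no separate
treatment.

The identity combines two known devices. One is the signed square root of
the Kullback divergence as a variable of integration. It is used for the
incomplete beta function by Temme (1992), for posterior simulation by
Kharroubi and Sweeting (2010), and in proofs of Stirling's formula such as
Lou (2014). The other, due to Gelfand and Dey (1994), writes the reciprocal
of a marginal likelihood as a posterior mean. Our observation is that when
the two are combined, the function to be averaged is bounded, so that the
posterior variance alone controls it.

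We proceed as follows. Section \ref{sec:notation} recalls the game. Section
\ref{sec:exact} proves the identity and Section \ref{sec:rate} derives the
main theorem from it, followed by the exponential growth rate. Section
\ref{sec:one-sided} treats a Skeptic who may only buy tickets. Section
\ref{sec:numerical} checks the formulas against the tables of KTT, and
Section \ref{sec:remarks} compares the proof with the usual ones.

\section{Notations on the biased-coin game}
\label{sec:notation}

Fix $0<\rho<1$. The move $1-\rho$ of Reality is called heads and the move
$-\rho$ is called tails.

\medskip\noindent
\textsc{Biased-Coin Game}\\
\textbf{Protocol:}\\
\hspace*{1em}$\K_0:=1$.\\
\hspace*{1em}FOR $n=1,2,\dots$:\\
\hspace*{2.5em}Skeptic announces $M_n\in{\mathbb R}$.\\
\hspace*{2.5em}Reality announces $x_n\in\{-\rho,1-\rho\}$.\\
\hspace*{2.5em}$\K_n=\K_{n-1}+M_nx_n$.\\
\hspace*{1em}END FOR

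\medskip
We specify a strategy by the ratios $\nu_n=M_n/\K_{n-1}$, so that
$\K_n=\K_{n-1}(1+\nu_nx_n)$. A strategy weakly forces an event if its
capital is never negative and is unbounded on every path outside the event.
Let $h_n$ and $t_n$ count the heads and the tails in the first $n$ rounds.
The average move is $\bar x_n=h_n/n-\rho$. For $0<p,q<1$ put
\[
v(q)=q(1-q),\qquad
D(p\|q)=p\log\frac pq+(1-p)\log\frac{1-p}{1-q}.
\]
The Kullback divergence $D(p\|q)$ vanishes at $q=p$, tends to infinity as
$q\to0$ or $q\to1$, and satisfies
\begin{equation}
\label{eq:derivative}
\frac{\partial}{\partial q}D(p\|q)=\frac{q-p}{v(q)}.
\end{equation}

\section{Beta-binomial strategy and its exact capital}
\label{sec:exact}

Fix $\alpha,\beta>0$. After round $n\ge0$ write
\[
a=\alpha+h_n,\qquad b=\beta+t_n,\qquad N=a+b,\qquad p=p_n=\frac aN .
\]
Let $f_n(q)\propto q^{a-1}(1-q)^{b-1}$ be the posterior beta density on
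$(0,1)$, and let $E$ denote integration in $q$ against $f_n$. This density
has mean $p$ and variance $v(p)/(N+1)$. The beta-binomial strategy of KTT
is
\begin{equation}
\label{eq:strategy}
\nu_{n+1}=\frac{p_n-\rho}{\rho(1-\rho)}.
\end{equation}

If the next move is heads, the capital is multiplied by $p/\rho$ and
$f_n(q)$ by $q/p$. If it is tails, the two factors are $(1-p)/(1-\rho)$ and
$(1-q)/(1-p)$. In both cases they cancel at $q=\rho$. Hence
\begin{equation}
\label{eq:ratio}
\K_nf_n(\rho)=f_0(\rho).
\end{equation}

Define a positive function $\sigma=\sigma_n$ on $(0,1)$ by
\[
D(p\|q)=\frac{(q-p)^2}{2\sigma(q)^2}\quad(q\ne p),\qquad \sigma(p)^2=v(p).
\]
Cauchy's mean value theorem, applied to $(q-p)^2$ and $2D(p\|q)$, shows by
(\ref{eq:derivative}) that
\begin{equation}
\label{eq:mvt}
\sigma(q)^2=v(r)\quad\text{for some $r$ between $p$ and $q$.}
\end{equation}
In particular $\sigma\le1/2$.

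\begin{theorem}
\label{thm:exact}
Let $c=\sqrt{2\pi}\,v(\rho)f_0(\rho)$. On every path and for every $n$, the
capital of the strategy (\ref{eq:strategy}) is
\begin{equation}
\label{eq:exact}
\K_n=\frac{c\,e^{ND(p\|\rho)}}{\sqrt N\,E\sigma}.
\end{equation}
\end{theorem}

\begin{proof}
As functions of $q$, both $e^{-ND(p\|q)}$ and $v(q)f_n(q)$ are proportional
to $q^a(1-q)^b$. Thus $e^{-ND(p\|q)}=Cv(q)f_n(q)$, and taking $q=\rho$ we
find from (\ref{eq:ratio}) that
\[
C=\frac{\K_n\,e^{-ND(p\|\rho)}}{v(\rho)f_0(\rho)}.
\]
Put $z=(q-p)/\sigma(q)$, so that $z^2/2=D(p\|q)$. As $q$ runs over $(0,1)$,
$z$ increases continuously from $-\infty$ to $\infty$. On each side of $p$,
(\ref{eq:derivative}) gives $z\,dz=(q-p)\,dq/v(q)$, that is,
$dz=\sigma(q)\,dq/v(q)$. Therefore
\begin{equation}
\label{eq:substitution}
e^{-Nz^2/2}\,dz=C\,\sigma(q)f_n(q)\,dq .
\end{equation}
Integration gives $\sqrt{2\pi/N}=C\,E\sigma$, which is (\ref{eq:exact}).
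\end{proof}

\begin{remark}
Relation (\ref{eq:ratio}) is the Savage--Dickey density ratio (Dickey
(1971)), used as a martingale by Waudby-Smith and Ramdas (2020).
Integrating $|z|$ against (\ref{eq:substitution}) shows that
$E\sigma=\sqrt{\pi N/2}\,E|q-p|$. So (\ref{eq:exact}) is a close relative
of the closed form for the mean absolute deviation of a beta distribution,
one of the identities of de Moivre type in Diaconis and Zabell (1991). We
shall not use this connection.
\end{remark}

\section{Capital process and the rate of SLLN}
\label{sec:rate}

We now prove the main theorem, by comparing $2\log\K_n$ with
\[
A_n=\frac{n\bar x_n^2}{\rho(1-\rho)}-\log n .
\]
Taking logarithms in (\ref{eq:exact}), we have
\begin{equation}
\label{eq:log}
2\log\K_n=\frac{N(p-\rho)^2}{\sigma(\rho)^2}-\log N-2\log E\sigma+2\log c .
\end{equation}
Since $N(p-\rho)=n\bar x_n+O(1)$, $N=n+O(1)$ and $|\bar x_n|\le1$, we also
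have
\begin{equation}
\label{eq:shift}
\sqrt N\,(p-\rho)=\sqrt n\,\bar x_n+O(n^{-1/2}).
\end{equation}

Fix a path, and let $n\to\infty$ in an infinite set $T$ of rounds on which
at least one of the sequences $\K_n$ and $A_n$ is bounded above. Then
\begin{equation}
\label{eq:window}
N(p-\rho)^2=O(\log n).
\end{equation}
For $\K_n$ this follows from (\ref{eq:log}) and $\sigma\le1/2$, and for
$A_n$ it follows from (\ref{eq:shift}). By (\ref{eq:mvt}) and $|v'|\le1$,
\[
\bigl|\sigma(q)-\sqrt{v(\rho)}\bigr|
\le\frac{|\sigma(q)^2-v(\rho)|}{\sqrt{v(\rho)}}
\le\frac{|q-p|+|p-\rho|}{\sqrt{v(\rho)}} .
\]
The posterior variance is less than $1/N$, so $E|q-p|\le N^{-1/2}$. Hence
by (\ref{eq:window}) both $\sigma(\rho)$ and $E\sigma$ equal
$\sqrt{v(\rho)}+O(\sqrt{\log n/n})$. Inserting this in (\ref{eq:log}), and
using (\ref{eq:shift}) and (\ref{eq:window}), we get
\begin{equation}
\label{eq:limit}
2\log\K_n=A_n+\log\frac{c^2}{v(\rho)}
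+O\Bigl(\frac{(\log n)^{3/2}}{\sqrt n}\Bigr),\qquad n\in T.
\end{equation}
Consequently, for every infinite set $T$ of rounds,
\begin{equation}
\label{eq:same}
\sup_{n\in T}\K_n<\infty\quad\Longleftrightarrow\quad\sup_{n\in T}A_n<\infty .
\end{equation}

A real sequence has upper limit $\infty$ exactly when it is unbounded
above, and lower limit $\infty$ exactly when it is unbounded above on every
infinite set. Moreover, with $R_n=\sqrt n\,|\bar x_n|/\sqrt{\log n}$ we
have $A_n=(R_n^2/v(\rho)-1)\log n$. This is unbounded above if
$\limsup_nR_n>\sqrt{v(\rho)}$, and it tends to $-\infty$ if
$\limsup_nR_n<\sqrt{v(\rho)}$. Thus (\ref{eq:same}) proves every assertion
of the main theorem.

\begin{theorem}[Theorem 4.2 of KTT]
\label{thm:rate}
Let $0<\rho<1$ and $\alpha,\beta>0$. Under the strategy
(\ref{eq:strategy}), on every path,
\begin{align*}
\limsup_n\K_n=\infty&\quad\Longleftrightarrow\quad\limsup_nA_n=\infty,\\
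\liminf_n\K_n=\infty&\quad\Longleftrightarrow\quad\liminf_nA_n=\infty,
\end{align*}
and
\begin{align*}
\limsup_n\frac{\sqrt n\,|\bar x_n|}{\sqrt{\log n}}>\sqrt{\rho(1-\rho)}
&\quad\Longrightarrow\quad\limsup_n\K_n=\infty\\
&\quad\Longrightarrow\quad
\limsup_n\frac{\sqrt n\,|\bar x_n|}{\sqrt{\log n}}\ge\sqrt{\rho(1-\rho)}.
\end{align*}
\end{theorem}

\begin{remark}
The counterpart of (\ref{eq:limit}) in KTT is written with the remainder
$o(n\bar x_n^2)+O(1)$, which is $o(\log n)$ at the critical scale. The two
equivalences need a bounded remainder, and (\ref{eq:limit}) supplies it.
\end{remark}

On the way to Theorem \ref{thm:rate}, KTT obtain an expansion of $\log\K_n$
with error $O(1/\min(a,b))$, which describes the growth of the capital when
SLLN fails. We did not need it, but it also follows from (\ref{eq:exact}).
We only have to compare $E\sigma$ with $\sqrt{v(p)}$.

Integrating (\ref{eq:derivative}) along $r_u=p+u(q-p)$ gives
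$\sigma(q)^{-2}=\int_0^12u\,du/v(r_u)$. A harmonic mean is at most the
arithmetic mean, and $v$ lies below its tangent at $p$. Hence
\begin{equation}
\label{eq:tangent}
\sigma(q)^2\le\int_0^12u\,v(r_u)\,du\le v(p)+\tfrac23(1-2p)(q-p)=:\ell(q).
\end{equation}
(This is a known bound of Bernstein type for the divergence; compare
Massart (1990).) It follows that $(E\sigma)^2\le E\ell=v(p)$.

For the opposite direction, integrate $Nz^2$ against
(\ref{eq:substitution}). The factor $Nz^2$ does not change the Gaussian
integral, so $E\sigma=NE[(q-p)^2/\sigma(q)]$. The second and third central
moments of $f_n$ are $\mu_2=v(p)/(N+1)$ and $\mu_3=2(1-2p)\mu_2/(N+2)$. Use
(\ref{eq:tangent}), and then Jensen's inequality for $x^{-1/2}$ under the
probability density $(q-p)^2f_n(q)/\mu_2$. This gives
\[
E\sigma\ge NE\frac{(q-p)^2}{\sqrt{\ell(q)}}
\ge\frac{N\mu_2}{\sqrt{v(p)+\frac23(1-2p)\mu_3/\mu_2}}
\ge\frac N{N+1}\cdot\frac{v(p)}{\sqrt{v(p)+4/(3N)}} .
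\]
Since $1/(Nv(p))=N/(ab)=1/a+1/b\ge4/N$, the two bounds yield
\[
0\le\log\frac{\sqrt{v(p)}}{E\sigma}
\le\frac1N+\frac2{3Nv(p)}\le\frac1a+\frac1b .
\]
Together with (\ref{eq:exact}) this proves the expansion of KTT, in which
the constant $\log c$ is denoted by $c_0(\alpha,\beta)$.

\begin{proposition}
\label{prop:growth}
On every path and for every $n$,
\begin{equation}
\label{eq:growth}
\log\K_n=ND(p\|\rho)-\frac12\log\frac{ab}N+\log c+\varepsilon_n,
\qquad 0\le\varepsilon_n\le\frac1a+\frac1b .
\end{equation}
\end{proposition}

As $\min(\alpha,\beta)/2\le ab/N\le N/4$, all terms after the first are
$O(\log n)$. So if $\bar x_n\to\delta$, then
$n^{-1}\log\K_n\to D(\rho+\delta\|\rho)$. With $0\log0=0$ this includes the
extreme values $\delta=-\rho$ and $\delta=1-\rho$.

\section{Capital process of the one-sided strategy}
\label{sec:one-sided}

Suppose that Skeptic may not sell tickets, and that he replaces $\nu_n$ in
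(\ref{eq:strategy}) by $\max(\nu_n,0)$. Denote his capital by $\K_n^+$, and
let $\K_n^-$ be the capital for $\min(\nu_n,0)$. In each round one of these
two ratios is $\nu_n$ and the other is zero, so $\K_n=\K_n^+\K_n^-$.

KTT study $\K_n^+$ by cutting the path into blocks on which $\nu_n$ keeps
its sign. We use instead the familiar fact that following the best constant
bet of the past never beats the best constant bet in hindsight; compare
Section 3.1 of Kumon, Takemura and Takeuchi (2011). Put
\[
L_n(q)=\Bigl(\frac q\rho\Bigr)^{\alpha+h_n}
\Bigl(\frac{1-q}{1-\rho}\Bigr)^{\beta+t_n},\qquad q_n=\min(p_n,\rho).
\]
Then $q_n$ maximizes $L_n$ on $(0,\rho]$. Since
$\min(\nu_{n+1},0)=(q_n-\rho)/v(\rho)$, we have
\[
\frac{\K_{n+1}^-}{\K_n^-}=\frac{L_{n+1}(q_n)}{L_n(q_n)}
\le\frac{L_{n+1}(q_{n+1})}{L_n(q_n)} .
\]
Multiplying over the rounds, and noting that $L_0(q_0)\ge L_0(\rho)=1$, we
get $\K_n^-\le L_n(q_n)$. If $p_n\ge\rho$, the right-hand side is
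$L_n(\rho)=1$. Therefore
\[
\K_n^+\ge\K_n\quad\text{whenever }p_n\ge\rho .
\]

Now suppose that $\limsup_n\sqrt n\,\bar x_n/\sqrt{\log n}>\sqrt{v(\rho)}$.
Along some sequence of rounds we then have $\sqrt n\,\bar x_n\to\infty$ and
$A_n\to\infty$. Along this sequence $p_n\ge\rho$ eventually by
(\ref{eq:shift}), and $\K_n\to\infty$ by (\ref{eq:same}). This proves the
one-sided theorem.

\begin{theorem}[Theorem 5.1 of KTT]
On every path,
\[
\limsup_n\frac{\sqrt n\,\bar x_n}{\sqrt{\log n}}>\sqrt{\rho(1-\rho)}
\quad\Longrightarrow\quad\limsup_n\K_n^+=\infty .
\]
\end{theorem}

\section{Two numerical examples}
\label{sec:numerical}

As a check on the constants, we take the two data sets of KTT with $n=500$,
$\rho=1/2$ and $\alpha=\beta=1$. Their Nikkei 225 data contain 221 heads,
and their data from the digits of $\pi$ contain 239 heads. Table
\ref{tab:check} compares the log capitals which they report with the sum of
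the first three terms of (\ref{eq:growth}). In both cases the difference
lies in the range given by Proposition \ref{prop:growth}.

\begin{table}[ht]
\caption{Log capital and its expansion at $n=500$}
\label{tab:check}
\begin{center}
\begin{tabular}{lrrrr}\hline
data & $\log\K_{500}$ & three terms & $\varepsilon_{500}$ & $1/a+1/b$\\ \hline
Nikkei 225 & $0.48181$ & $0.48130$ & $0.00051$ & $0.00808$\\
digits of $\pi$ & $-2.39982$ & $-2.40032$ & $0.00050$ & $0.00798$\\ \hline
\end{tabular}
\end{center}
\end{table}

\section{Concluding remarks}
\label{sec:remarks}

We have derived the main theorem of KTT, for every $\rho$ and every beta
prior, from the single change of variable (\ref{eq:substitution}). The
saving comes from the side on which $\sigma$ is kept. Laplace's method
divides (\ref{eq:substitution}) by $\sigma$ and integrates $1/\sigma$
against the Gaussian density. As a function of $z$, $1/\sigma$ is unbounded
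and only implicitly defined, so its tails must be estimated. The same work
is done inside the corresponding proofs of Stirling's formula. We integrate
$\sigma$ against the posterior, whose variance is known. The bound
$\sigma\le1/2$ also shows at once that bounded capital forces
(\ref{eq:window}), and no approximation is needed outside that range.

The beta form of the prior was used to make $v(q)f_n(q)$ proportional to
$e^{-ND(p\|q)}$ and to know the posterior moments. Conjugate priors of
other one-parameter exponential families have a proportionality of the same
kind, and it would be natural to try the argument on the corresponding
games.

\end{document}
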